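# A Short Proof that the Cluster Packing Formulation Dominates the Path Formulation in Harvest Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Goycoolea, Murray, Vielma and Weintraub on the area restriction model (ARM). The theorem states that every solution of the linear programming relaxation of the Edge Cluster Packing formulation yields a solution of the relaxed Path formulation with the same revenue. The original proof counts the edges of a spanning tree that meet each cluster. We replace this count by one observation: if the stands of an oversized region are listed in order, then every feasible cluster has a first stand that it omits.

**Key Words:** ARM, harvest scheduling, integer programming, LP relaxation, union bound.

## 1. Introduction

Harvest plans are commonly required to keep every contiguous clear-cut below a prescribed area. When the grouping of stands into clear-cuts is left to the optimization, the resulting problem is known as the area restriction model, or ARM (Murray 1999). Planners can choose among several integer programming formulations of this problem, and one criterion for the choice is the bound given by the linear programming (LP) relaxation.

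The Path formulation (McDill et al. 2002) has variables for stands and forbids oversized regions one by one. The Cluster Packing formulation (McDill et al. 2002, Goycoolea et al. 2005, Martins et al. 2005) has variables for admissible clear-cuts and keeps the selected ones apart. The Bucket formulation (Constantino et al. 2008) assigns stands to containers of limited area. Goycoolea et al. (2009, Appendix II) proved that the LP bound of the Cluster Packing formulation, written with edge constraints, is never worse than that of the Path formulation. Martins et al. (2012) later showed that the cluster approach also dominates the Bucket formulation.

More recently, Ciccarelli et al. (2026) compared cluster variables with vertex variables for the $k$-vertex cut problem. Like Goycoolea et al. (2009), they add edge constraints over an acyclic subgraph and then bound the coefficient of each cluster by counting edges. These two arguments are the closest earlier work known to us.

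In this note we prove the full theorem of Goycoolea et al. (2009) without such a count. The theorem is theirs, and only the argument for the clear-cut constraints is offered as new. Its ingredients are standard: a connected graph can be grown one vertex at a time (see Diestel 2006), and the weight of a union is at most the sum of the weights of its parts (Boole's inequality).

Section 2 sets out the notation and the two relaxations. Section 3 states and proves the theorem. Section 4 compares the proof with the earlier arguments.

## 2. The Area Restriction Model (ARM)

We follow the notation of Goycoolea et al. (2009). The forest has stands $s=1,\dots,S$, and the horizon has periods $t=1,\dots,T$ of $Y$ years each. The data for stand $s$ are:

- $a_s\ge 0$: its area,
- $p_{s,t}$: its revenue if harvested in period $t$,
- $\alpha_{s,t}$: its timber volume if harvested in period $t$,
- $g_s$: its initial age.

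The pairs of adjacent stands form the edge set $E$ of a graph. A *cluster* is a non-empty set of stands that induces a connected subgraph. For a cluster $C$, the quantities $a_C$, $p_{C,t}$ and $\alpha_{C,t}$ are the sums of the corresponding data over $s\in C$.

Given a maximum clear-cut area $A$, a cluster is *feasible* if $a_C\le A$ and *infeasible* otherwise. We write $\Omega$ for the set of feasible clusters, $\Lambda$ for the set of infeasible clusters, and $\Lambda^+\subseteq\Lambda$ for the minimal infeasible ones. The feasible clusters that contain stand $s$ form the set $\Omega(s)$.

Finally, $L_t$ and $U_t$ limit the change in harvested volume from period $t$ to period $t+1$, and $\overline G$ is the required average ending age.

### 2.1 The Path Formulation

Variable $y_{s,t}$ represents the harvest of stand $s$ in period $t$. The LP relaxation is:

$$\max\ \sum_{t=1}^T\sum_{s=1}^S p_{s,t}\,y_{s,t} \tag{1}$$

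Subject to

$$\sum_{t=1}^T y_{s,t}\le 1\qquad \forall s \tag{2}$$

$$\sum_{s\in D} y_{s,t}\le |D|-1\qquad \forall D\in\Lambda^+,\ \forall t \tag{3}$$

$$L_t\sum_{s=1}^S\alpha_{s,t}\,y_{s,t}\ \le\ \sum_{s=1}^S\alpha_{s,t+1}\,y_{s,t+1}\ \le\ U_t\sum_{s=1}^S\alpha_{s,t}\,y_{s,t}\qquad \forall t<T \tag{4}$$

$$\sum_{s=1}^S a_s\Big(g_s+TY-\sum_{t=1}^T (tY+g_s)\,y_{s,t}\Big)\ \ge\ \overline G\sum_{s=1}^S a_s \tag{5}$$

$$0\le y_{s,t}\le 1\qquad \forall s,\ \forall t \tag{6}$$

Objective (1) is total revenue. Constraints (2) allow one harvest per stand, and constraints (3) limit the clear-cut size. Constraints (4) and (5) govern volume flow and ending age. The bounds (6) take the place of integrality.

### 2.2 The Cluster Packing Formulation

Variable $x_{C,t}$ represents the harvest of the feasible cluster $C$ in period $t$. The LP relaxation of the Edge Cluster Packing formulation is:

$$\max\ \sum_{t=1}^T\sum_{C\in\Omega} p_{C,t}\,x_{C,t} \tag{7}$$

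Subject to

$$\sum_{t=1}^T\sum_{C\in\Omega(s)} x_{C,t}\le 1\qquad \forall s \tag{8}$$

$$\sum_{C\in\Omega(r)\cup\Omega(s)} x_{C,t}\le 1\qquad \forall \{r,s\}\in E,\ \forall t \tag{9}$$

$$L_t\sum_{C\in\Omega}\alpha_{C,t}\,x_{C,t}\ \le\ \sum_{C\in\Omega}\alpha_{C,t+1}\,x_{C,t+1}\ \le\ U_t\sum_{C\in\Omega}\alpha_{C,t}\,x_{C,t}\qquad \forall t<T \tag{10}$$

$$\sum_{s=1}^S a_s\Big(g_s+TY-\sum_{t=1}^T (tY+g_s)\sum_{C\in\Omega(s)}x_{C,t}\Big)\ \ge\ \overline G\sum_{s=1}^S a_s \tag{11}$$

$$0\le x_{C,t}\le 1\qquad \forall C\in\Omega,\ \forall t \tag{12}$$

Lines (7)–(12) play the same roles as lines (1)–(6), in the same order. In an integer solution, the edge constraints (9) allow at most one cluster to meet any given edge in each period.

A small example shows how (9) leads to (3). Take one period, four stands of 20 hectares each lying in a row, and $A=60$. Let $y_s$ be the total value of the clusters containing stand $s$. The feasible clusters containing stand 1 are $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$, and they stop just before stands 2, 3 and 4 respectively. The edges at which they stop give

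$$x_{\{1\}}\le 1-y_2,\qquad x_{\{1,2\}}\le 1-y_3,\qquad x_{\{1,2,3\}}\le 1-y_4 .$$

The left-hand sides add up to $y_1$, so $y_1+y_2+y_3+y_4\le 3$. The next section applies this reasoning to a region of any shape.

## 3. Comparing the Strength of the Two Formulations

**Theorem 1** (Goycoolea et al. 2009). *Suppose that $x$ satisfies (8)–(12), and put*

$$y_{s,t}=\sum_{C\in\Omega(s)}x_{C,t}\qquad\forall s,\ \forall t. \tag{13}$$

*Then $y$ satisfies (2)–(6), with (3) holding for every $D\in\Lambda$. Moreover, the value of (1) at $y$ equals the value of (7) at $x$.*

**Corollary.** *The LP bound of the Edge Cluster Packing formulation is at most the LP bound of the Path formulation.*

**Proof of the Corollary.** By Theorem 1, every revenue attained in the first relaxation is also attained in the second. □

**Proof of the Theorem.**

*Clear-cut constraints.* Fix $D\in\Lambda$ and a period $t$, and drop $t$ from the notation. For adjacent stands $r$ and $s$, subtracting $y_s$ from both sides of (9) gives

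$$\sum_{C\in\Omega(r)\setminus\Omega(s)}x_C\ \le\ 1-y_s. \tag{14}$$

Since $D$ is connected, we can list its stands as $s_1,\dots,s_n$ so that each $s_i$ with $i\ge2$ is adjacent to some earlier stand $r_i$: start anywhere, and keep appending a new stand of $D$ adjacent to one already listed.

A cluster $C\in\Omega(s_1)$ cannot contain all of $D$, because $a_C\le A<a_D$. If $s_i$ is the first stand of the list that $C$ omits, then $i\ge 2$ and $C\in\Omega(r_i)\setminus\Omega(s_i)$. Since $x\ge0$, this and (14) give

$$y_{s_1}=\sum_{C\in\Omega(s_1)}x_C\ \le\ \sum_{i=2}^n\ \sum_{C\in\Omega(r_i)\setminus\Omega(s_i)}x_C\ \le\ \sum_{i=2}^n\,(1-y_{s_i}), \tag{15}$$

which rearranges to (3). (If $n=1$, all the sums in (15) are empty.)

*Remaining constraints and objective.* Under the substitution (13), constraints (2) and (5) are exactly (8) and (11). The bounds (6) follow from $x\ge0$ and (2). Exchanging the order of summation gives, for each $t$,

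$$\sum_{s=1}^S\alpha_{s,t}\,y_{s,t}=\sum_{C\in\Omega}\Big(\sum_{s\in C}\alpha_{s,t}\Big)x_{C,t}=\sum_{C\in\Omega}\alpha_{C,t}\,x_{C,t},$$

so (4) is exactly (10). The same identity with $p$ in place of $\alpha$, summed over $t$, shows that (1) equals (7). □

## 4. Final Remarks

The second half of the proof is routine substitution, as it is in Goycoolea et al. (2009). The simplification lies in the first half, which replaces the proof of their Lemma 2. That proof has three steps:

(a) Add the constraints (9) over the $|D|-1$ edges of a spanning tree of $D$.

(b) Compute the coefficient of each $x_C$ in this sum and in (3). This reduces the claim to showing that every feasible cluster $C$ meets at least $|C\cap D|$ tree edges.

(c) Split the tree edges meeting $C$ into subtrees, find in each subtree a vertex outside $C$, and add up the vertex and edge counts of the subtrees.

Step (c) can be shortened by the bound that Ciccarelli et al. (2026, Lemma 2) use in their setting: an acyclic graph on $k\ge1$ vertices has at most $k-1$ edges. One applies it to the tree edges inside $D\setminus C$. Even then, the proof needs steps (a) and (b) and an edge count for every cluster. We also note that (14) is a rearrangement of their inequality (9c).

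Our proof draws on the same constraints, since the edges $\{r_i,s_i\}$ form a spanning tree. However, it computes no coefficients and uses no counting property of trees. Once (3) is written as a bound on the single variable $y_{s_1}$, we need only check that each cluster containing $s_1$ appears *at least once* in the double sum of (15). Its first omitted stand shows where it appears.
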